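\documentclass[a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[pdfborder={0 0 0}]{hyperref}
\setlist{noitemsep, topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{reductionrule}{Rule}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{openproblem}{Open Problem}

\newcommand{\Lang}[1]{\text{\normalfont\textsc{#1}}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\itw}{itw}
\DeclareMathOperator{\vars}{vars}
\def\phi{\varphi}

\title{Structural Bounds for MaxSAT by Merging Literals:\\
A Short Proof of the Treewidth-aware Equivalence\\ with Max2SAT and QUBO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Ising machines minimize quadratic polynomials in binary variables, a
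  task known as \Lang{qubo}. Bannach, Grover, and Hecher showed that
  \Lang{maxsat}, \Lang{max2sat}, and \Lang{qubo} reduce to each other
  in linear time such that the primal treewidth grows by at most two
  or, if an incidence tree decomposition of width $k$ is supplied, such
  that the output has incidence treewidth at most $3k$. Their proof
  passes through two further problems and needs a separate encoding for
  the second bound.

  We give a short, self-contained proof. One known gadget, which merges
  two literals of a clause, leads directly from \Lang{maxsat} to
  \Lang{qubo}. Merging in any order adds at most one to the primal
  treewidth. Merging bottom-up along a given incidence decomposition of
  width $k\geq1$ yields incidence treewidth at most $2k+1$. Running
  times are linear in the size of the input, including the
  decomposition, with arithmetic on weights at unit cost.
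\end{abstract}

\section{Introduction}

An instance of the \emph{maximum satisfiability} problem
(\Lang{maxsat}) is a set of weighted clauses, such as
\[
  \phi=(x_1\vee x_2\vee x_3)^{7}\wedge(\neg x_1\vee\neg x_2)^{\infty}
  \wedge(\neg x_3)^{2}.
\]
An assignment pays the weight, written as an exponent, of each clause
that it falsifies, and we look for a cheapest assignment. The
restriction to clauses with at most two literals is \Lang{max2sat}.

Quantum annealers and some neuromorphic chips expect a different
input. They address \emph{quadratic unconstrained binary optimization}
(\Lang{qubo}), which asks for the minimum over $\{0,1\}^n$ of a
\emph{Hamiltonian}
\[
  H=\sum_i w_ix_i+\sum_{i<j}w_{ij}x_ix_j
  \qquad\text{with } w_i,w_{ij}\in\mathbb{Z}.
\]
The interactions of $H$ must be embedded into the hardware, so a
translation from \Lang{maxsat} should keep their structure simple.
Bannach, Grover, and Hecher~\cite{BGH24} measure this structure by the
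\emph{primal treewidth} $\tw$ and the \emph{incidence treewidth}
$\itw$, and show that both can be kept under control. This article
reproves their main theorem with less machinery.

\subsection{Contribution I: A Short Proof of the Main Theorem}

The symbol $\equiv^{\mathrm{lin}}_{\tw+2}$ stands for linear-time
reductions in both directions that add at most two to the primal
treewidth. The symbol $\equiv^{\mathrm{lin}}_{3\itw}$ stands for
linear-time reductions in both directions that take an instance with a
width-$k$ tree decomposition of its incidence graph and return an
instance of incidence treewidth at most $3k$.

\begin{theorem}[Main Theorem of~\cite{BGH24}]\label{thm:main}
  The three problems are related as follows:
  \begin{enumerate}
  \item $\Lang{maxsat}\equiv^{\mathrm{lin}}_{\tw+2}\Lang{max2sat}
    \equiv^{\mathrm{lin}}_{\tw+2}\Lang{qubo}$, with no decomposition
    in the input;
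  \item $\Lang{maxsat}\equiv^{\mathrm{lin}}_{3\itw}\Lang{max2sat}
    \equiv^{\mathrm{lin}}_{3\itw}\Lang{qubo}$, with an incidence
    decomposition in the input.
  \end{enumerate}
\end{theorem}

The original proof has eight reduction rules and visits \Lang{max3sat}
and monotone \Lang{max2sat} on its way to \Lang{qubo}. For Item~2, it
also brings the decomposition into a normal form, makes synchronized
copies of all variables, and encodes a dynamic program, which requires
its own correctness proof.

We get from \Lang{maxsat} to \Lang{qubo} by repeating one step:
\emph{replace two literals $a,b$ of a clause by a fresh variable $y$,
and charge $(y-a)(y-b)$ times the weight of the clause.} The step is
correct for any choice of the literals, so one correctness proof serves
both items. For Item~1, we choose arbitrarily. For Item~2, we let the
literals travel up the decomposition and merge those of the same clause
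when they meet. Figure~\ref{fig:overview} shows all the reductions we
need.

\begin{figure}[htbp]
  \centering
  \begin{tikzpicture}[semithick, >=stealth]
    \node (a) at (0,0)  {\Lang{maxsat}};
    \node (b) at (6,0)  {\Lang{qubo}};
    \node (c) at (12,0) {\Lang{max2sat}};
    \draw[->] (a) -- node[above] {\small Rule~\ref{rule:merge}}
                     node[below] {\small $\tw+1$ and $2k+1$} (b);
    \draw[->] (b) -- node[above] {\small Rule~\ref{rule:back}}
                     node[below] {\small $\tw$ and $k$} (c);
    \draw[->] (c) -- (12,-1) -- node[below] {\small identity} (0,-1) -- (a);
  \end{tikzpicture}
  \caption{The cycle of reductions. The labels bound the primal and
    incidence treewidth of the output, where $k\geq1$ is the width of a
    given incidence decomposition of the input.}
  \label{fig:overview}
\end{figure}

\subsection{Contribution II: Smaller Widths}

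The direct route also loses less width. We derive
Theorem~\ref{thm:main} from the following statement.

\begin{theorem}\label{thm:strong}
  From each of \Lang{maxsat}, \Lang{max2sat}, and \Lang{qubo} to each
  of the other two, there is
  \begin{enumerate}
  \item a linear-time reduction that maps an instance $A$ to an
    instance $B$ with $\tw(B)\leq\tw(A)+1$;
  \item a linear-time reduction that maps $A$ and a tree decomposition
    of its incidence graph of width $k\geq1$ to an instance $B$ with
    both $\tw(B)\leq\tw(A)+1$ and $\itw(B)\leq2k+1$.
  \end{enumerate}
\end{theorem}

\subsection{Related Work}

Substituting a fresh variable for a pair of variables, enforced by a
quadratic penalty, goes back to Rosenberg~\cite{Rosenberg75}. The
gadget we use is due to Ans\'otegui and
Levy~\cite[Section~4.3 of the arXiv version]{AL25}, who build on their
reduction to \Lang{max2sat}~\cite{AL21}. Their \emph{tree-like gadget}
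places the constraints $a\oplus b=1$, $a\oplus y=0$, and $b\oplus y=0$,
each of weight $\frac12$, at the inner nodes of an arbitrary binary
tree over the literals. The violated weight at such a node is
$\frac12+(y-a)(y-b)$. Lemma~\ref{lem:correct} is thus essentially their
result, which we reprove in polynomial notation. Replacing infinite
weights by a large number and rewriting quadratic terms as clauses are
folklore.

Splitting long clauses along a decomposition is an established idea as
well. From a formula of incidence treewidth $k$, Samer and
Szeider~\cite{SS10} and F\"urer~\cite{Furer12} obtain equisatisfiable
formulas of primal treewidth at most $3k+3$ and $3k$, respectively (we
quote these bounds from Cai and Li~\cite{CL26}). Lampis, Mengel, and
Mitsou~\cite{LMM18} prove a bound of $O(k)$, and the encoding
of~\cite{BGH24} also passes partial disjunctions up the tree. Markov
and Shi~\cite{MS11} split high-degree vertices of graphs along a
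decomposition. Both \cite{MS11} and~\cite{BGH24} keep bags small by
exchanging one vertex at a time, as we do.

What we add is the schedule of Lemma~\ref{lem:incidence}, which applies
the quadratic gadget directly, and its analysis. We are not aware of an
earlier statement of the bound $2k+1$. Our proofs invoke none of the
results above.

\subsection{Structure of this Article}

Section~\ref{sec:prelim} fixes the notation and the notion of
reduction. Section~\ref{sec:reductions} states the two rules and proves
both theorems. Section~\ref{sec:conclusion} compares the outcome with
the original and names what remains open.

\section{Preliminaries}\label{sec:prelim}

Variables take values in $\{0,1\}$. A \emph{literal} $\ell$ is a
variable $x$ or its negation $\neg x=1-x$, and $|\ell|$ denotes $x$. A
\emph{clause} is a set of literals. A \Lang{wcnf} $\phi$ is a set of
clauses with weights $w(c)\in\mathbb{N}\cup\{\infty\}$, where clauses
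of infinite weight are called \emph{hard.} With $h$ being one plus the
sum of the finite weights, the \emph{objective} of $\phi$ is
\[
  f_\phi=\sum_{c\in\phi}\min\{w(c),h\}\prod_{\ell\in c}(1-\ell).
\]
An assignment satisfies all hard clauses exactly if $f_\phi<h$, and
then $f_\phi$ is its cost. Hence, minimizing $f_\phi$ solves
\Lang{maxsat} and also detects unsatisfiable hard clauses. The
objective of a Hamiltonian is $f_H=H$. Every instance comes with a
nonempty set of variables, some of which may be unused.

A \emph{reduction} maps an instance $A$ with variables $\vec x$ to an
integer $K$ and an instance $B$ with variables $\vec x,\vec y$ such
that
\[
  f_A(\vec x)=K+\min_{\vec y}f_B(\vec x,\vec y)\qquad\text{for all }\vec x.
\]
So the optima differ by $K$, optimal assignments of $B$ restrict to
optimal assignments of $A$, and reductions compose. The gadgets
of~\cite{BGH24} shift the cost too. Unless $\mathrm{P}=\mathrm{NP}$,
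this is unavoidable, since testing a \Lang{max2sat} instance for cost
zero is \Lang{2sat}.

Running times refer to a random access machine with unit-cost
arithmetic on weights. Variables and clauses are numbered
consecutively. A given decomposition counts toward the size of the
input.

\subsection{Graphs of Formulas and Hamiltonians}

The \emph{primal graph} $G_A$ of an instance $A$ has the variables as
vertices, and two of them are adjacent if some clause or term contains
both. The \emph{incidence graph} $I_A$ has the variables and the
clauses or terms as vertices, and joins each clause or term to its
variables.

A \emph{tree decomposition} $(T,\chi)$ of a graph is a rooted tree with
a \emph{bag} $\chi(t)$ of vertices at each node~$t$. The ends of each
edge must share a bag (\emph{covering}), and the nodes whose bags
contain a given vertex must form a nonempty subtree
(\emph{connectedness}). The \emph{width} is the size of a largest bag
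minus one. We write $\tw(A)$ and $\itw(A)$ for the least width of a
decomposition of $G_A$ and $I_A$, respectively. We use the textbook
fact that every clique is contained in some bag.

\begin{observation}\label{obs:binary}
  Every Hamiltonian satisfies $\itw(H)\leq\max\{\tw(H),2\}$.
\end{observation}
\begin{proof}
  Take an optimal decomposition of $G_H$. For each term, pick a bag
  that contains its at most two variables, and attach a leaf that holds
  the term and these variables.
\end{proof}

\section{From MaxSAT to QUBO to Max2SAT}\label{sec:reductions}

We follow the cycle of Figure~\ref{fig:overview}. Each rule is followed
by its correctness proof and its width bounds.

\subsection{From MaxSAT to QUBO}

Give every hard clause the weight $h$, and delete the clauses that
contain a variable together with its negation. This preserves the
objective and adds nothing to either graph. We now rewrite a working
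copy $\psi$ of $\phi$ and collect penalties in a polynomial $Q$, which
is initially zero.

\begin{reductionrule}\label{rule:merge}
  Applicable to two distinct literals $a,b$ of a clause $c\in\psi$.

  Replace $a$ and $b$ in $c$ by one fresh variable $y$, and add
  $w(c)(y-a)(y-b)$ to $Q$.
\end{reductionrule}

The clause keeps its name and its weight. Once the rule is exhausted,
all clauses have at most one literal, so $f_\psi+Q$ has degree at most
two. Expanding it with $y^2=y$ gives $K+H$ for an integer $K$ and a
Hamiltonian $H$, which form the output. Call $\{|a|,|b|,y\}$ the
\emph{triple} of an application. All quadratic terms stem from $Q$, so
\emph{every edge of $G_H$ lies within a triple.}

\begin{example}
  Two applications turn $(x_1\vee x_2\vee x_3)^7$ into
  \[
    7\big[(y_1-x_1)(y_1-x_2)+(y_2-y_1)(y_2-x_3)+(1-y_2)\big].
  \]
\end{example}

\begin{lemma}\label{lem:correct}
  Applying Rule~\ref{rule:merge} exhaustively, in any order, is a
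  reduction from \Lang{maxsat} to \Lang{qubo}. Apart from the time
  spent on choosing the order, it takes linear time.
\end{lemma}
\begin{proof}
  Consider one application, fix all variables except $y$, and let
  $r=\prod_{\ell\in c\setminus\{a,b\}}(1-\ell)\in\{0,1\}$. In
  $f_\psi+Q$, the summand $w(c)\,r(1-a)(1-b)$ is replaced by
  $w(c)\,g(y)$, where
  \[
    g(y)=r(1-y)+(y-a)(y-b),\qquad g(0)=r+ab,\qquad g(1)=(1-a)(1-b).
  \]
  The minimum of $g$ is $r$ if $a=b=0$, and $0$ otherwise. That is, it
  equals $r(1-a)(1-b)$. Since $w(c)\geq0$ and $y$ occurs nowhere else,
  induction shows that $f_\phi$ is always the minimum of $f_\psi+Q$
  over the fresh variables.

  Each application takes constant time and shortens a clause by one.
  At the end, like terms are collected by radix sort.
\end{proof}

\begin{lemma}\label{lem:primal}
  Every order of applications yields $\tw(H)\leq\tw(\phi)+1$.
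\end{lemma}
\begin{proof}
  Start with an optimal decomposition of $G_\phi$. The set $\vars(c)$
  of variables of a clause is a clique, so it lies in a bag and
  $|c|\leq\tw(\phi)+1$. When the rule is applied to $c$, attach the new
  bag $\vars(c)\cup\{y\}$ to a bag that contains $\vars(c)$. The new
  bag covers the triple. It also contains the variables of the
  shortened clause, so we can continue in this way. Clauses never grow,
  and thus no bag has more than $\tw(\phi)+2$ elements.
\end{proof}

For the incidence treewidth, the decomposition tells us which literals
to merge. A record of the run will be a decomposition of the output.

\begin{lemma}\label{lem:incidence}
  Given a tree decomposition $(T,\chi)$ of $I_\phi$ of width at most
  $k$, where $k\geq1$, we can choose in linear time an order of
  applications that yields $\tw(H)\leq2k+1$.
\end{lemma}
\begin{proof}
  Contract all edges of $T$ whose ends have the same bag. Then, for
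  each clause $c$ with at least two literals and each $\ell\in c$,
  attach a new leaf with bag $\{c,|\ell|\}$ to a node whose bag contains
  both. Put a \emph{token} on this leaf to represent the occurrence of
  $\ell$ in $c$. Now \emph{adjacent bags share at most $k$ clauses:}
  two different sets of size at most $k+1$ share at most $k$ elements,
  and a new leaf has only one clause.

  \paragraph{The Order:}
  Visit the nodes in postorder. At node $t$, do the following for each
  child $s$ in turn.
  \begin{enumerate}
  \item \emph{Move} all tokens from $s$ to $t$.
  \item While $t$ holds two tokens $a,b$ of one clause, apply
    Rule~\ref{rule:merge} to them and replace them by a token $y$. If
    $y$ is now the only literal of the clause, discard its token.
  \end{enumerate}
  Between these operations, the tokens are exactly the literal
  occurrences in the clauses that still have two or more literals.

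  We show by induction that \emph{a token of $c$ only lies on nodes
  whose bag contains $c$.} Only a move, say from $s$ to $t$, could
  violate this. Just before it, $s$ holds at most one token per clause,
  and the nodes below $s$ hold none. A clause $c$ with a token on $s$
  has a second token, which must therefore lie outside the subtree
  of~$s$. Connectedness gives $c\in\chi(s)\cap\chi(t)$. This proves the
  claim, and also that \emph{a move carries at most $k$ tokens.} In the
  end, only the root can hold tokens, and at most one per clause.
  Hence, no clause has two literals, and the rule is exhausted.

  \paragraph{The Width:}
  Take a \emph{snapshot} of $t$ at the start of its visit, after each
  move to $t$, and during each application at $t$, at the moment when
  $a$, $b$, and $y$ are all present. The bag of a snapshot consists of
  the variables in $\chi(t)$ and the variables of the tokens on $t$.
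  Link the snapshots of each node into a path in chronological order.
  For each child $s$ of $t$, link the last snapshot of $s$ to the
  snapshot of $t$ taken after the move from~$s$. The result is a tree,
  since contracting the paths gives back $T$.

  Every triple lies in a bag, which gives covering. For connectedness,
  note that the snapshots showing a fixed token form a path. A fresh
  variable has just one token. An original variable $x$ appears in all
  snapshots of the nodes $t$ with $x\in\chi(t)$, which form a nonempty
  subtree. Elsewhere, it appears only on the paths of its tokens, and
  these start in that subtree. We thus have a tree decomposition
  of~$G_H$.

  At the start of its visit and before each move to it, $t$ holds at
  most one token for each clause in $\chi(t)$, and no others. These
  tokens and the variables in $\chi(t)$ together number at most
  $|\chi(t)|\leq k+1$. A move adds at most $k$ tokens. An application
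  adds one token and then removes at least two. So every snapshot has
  at most $(k+1)+k+1$ variables, and the width is at most $2k+1$.

  \paragraph{The Running Time:}
  The snapshots are not computed. Equal adjacent bags are found by
  marking each bag once and scanning the bags of its children. To
  attach the leaf $\{c,x\}$, take the topmost node containing $c$ and
  the topmost node containing $x$. The subtrees of $c$ and $x$
  intersect, so the deeper of these two nodes contains both. A move
  from $s$ carries at most $|\chi(s)|$ tokens. One array indexed by the
  clauses, whose used entries are reset after each visit, finds the
  partner of an arriving token in constant time.
\end{proof}

\begin{example}
  Let $k=2$ and $\chi(t)=\{c,c',x\}$. Suppose that $t$ holds tokens $a$
  of $c$ and $a'$ of $c'$, that a child delivers tokens $b$ of $c$ and
  $b'$ of $c'$, and that both clauses have further literals. The next
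  snapshots are
  \[
    \{x,a,b,a',b'\},\qquad\{x,a,b,y,a',b'\},\qquad\{x,y,a',b',y'\}.
  \]
\end{example}

\subsection{From QUBO to Max2SAT}

This direction needs no fresh variables. We start with $K=0$ and ignore
terms whose coefficient is zero.

\begin{reductionrule}\label{rule:back}
  Applicable to a Hamiltonian $H$.
  \begin{enumerate}
  \item Replace each quadratic term $wxz$ by $(\neg x\vee\neg z)^w$ if
    $w>0$. If $w<0$, replace it by $(\neg x\vee z)^{-w}$ and add $w$ to
    the coefficient of $x$.
  \item Then replace each linear term $wx$ by $(\neg x)^w$ if $w>0$. If
    $w<0$, replace it by $(x)^{-w}$ and add $w$ to~$K$.
  \end{enumerate}
\end{reductionrule}

\begin{lemma}\label{lem:back}
  Rule~\ref{rule:back} is a linear-time reduction from \Lang{qubo} to
  \Lang{max2sat}. Its output $\psi$ satisfies $G_\psi=G_H$ and
  $\itw(\psi)\leq\max\{\itw(H),1\}$.
\end{lemma}
\begin{proof}
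  Each term takes constant time. For $w>0$, the cost of the clause
  equals the term. For $w<0$, use $wxz=(-w)\,x(1-z)+wx$ and
  $wx=(-w)(1-x)+w$. Hence, $H=K+f_\psi$.

  Every quadratic term becomes one clause on the same two variables.
  So the primal graphs agree, and the incidence graphs differ only in
  linear terms and unit clauses. These are vertices of degree one, and
  each can be covered by attaching a bag of size two.
\end{proof}

\subsection{Closing the Cycle}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
  From \Lang{maxsat} to \Lang{qubo}, Item~1 follows from
  Lemmas~\ref{lem:correct} and~\ref{lem:primal} by merging the literals
  of each clause from left to right. For Item~2, use the order of
  Lemma~\ref{lem:incidence} instead and apply
  Observation~\ref{obs:binary}.

  Rule~\ref{rule:back} leads on to \Lang{max2sat}, and the identity
  leads from there to \Lang{maxsat}. These two steps need no
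  decomposition. They preserve the primal treewidth and any upper bound
  of at least one on the incidence treewidth. Each of the six required
  reductions consists of one or two consecutive steps of this cycle. It
  thus uses the step to \Lang{qubo} at most once, and only on the
  unchanged input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Apply Theorem~\ref{thm:strong} and note that $2k+1\leq3k$ for
  $k\geq1$. If $k=0$, the incidence graph has no edge, so the objective
  is a constant $K$. We then output $K$ and the instance on the same
  variables without clauses or terms, which has incidence treewidth
  zero.
\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

Both parts of the theorem of Bannach, Grover, and Hecher follow from
one encoding, in which a tree decomposition only determines the order
of the merges. Table~\ref{tab:comparison} sets the two proofs side by
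side.

\begin{table}[htbp]
  \caption{The two proofs of Theorem~\ref{thm:main}. The last row
    assumes a given incidence decomposition of width $k\geq1$.}
  \label{tab:comparison}
  \centering
  \smallskip
  \begin{tabular}{lcc}
    \toprule
    & Bannach et al.~\cite{BGH24} & This article\\
    \midrule
    Rules, besides reweighting hard clauses & 7 & 2\\
    Auxiliary problems & 2 & 0\\
    Separate encoding for incidence treewidth & yes & no\\
    Bound on the primal treewidth & $\tw+2$ & $\tw+1$\\
    Bound on the incidence treewidth & $3k$ & $2k+1$\\
    \bottomrule
  \end{tabular}
\end{table}

We do not settle the two open problems of~\cite{BGH24}. Our incidence
bound still needs a decomposition in the input, and it is still
multiplicative. The factor two enters at a single place, namely when
the tokens of a child join those already on the parent. This suggests a
step toward the additive bound asked for in~\cite{BGH24}.

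\begin{openproblem}
  Are there an $\varepsilon>0$ and a polynomial-time reduction from
  \Lang{maxsat} to \Lang{qubo} that, given an incidence decomposition
  of width $k$, achieves incidence treewidth at most
  $(2-\varepsilon)k+O(1)$?
\end{openproblem}

\end{document}
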